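# The complexity of pruned dynamic programming for an arbitrary signal observed with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pruned dynamic programming algorithm (pDPA) finds the best segmentations of $n$ observations with $1$ to $K_{\max}$ change-points. Its worst case complexity is $O(K_{\max}n^2)$. Here we determine, up to logarithmic factors, its complexity for the quadratic loss when an arbitrary signal of total variation at most $V$ is observed with Gaussian noise of variance $\sigma^2$. For $V\le n\sigma$ it is $K_{\max}n+n^{4/3}(V/\sigma)^{2/3}$. If the signal has a bounded number of changes, of any size, it is $O(K_{\max}n\log^5 n)$. We also prove that FPOP, the penalised version of the algorithm, runs in time $O(n\log^5 n)$ for every signal when the penalty is $O(\sigma^2\log n)$. The upper bounds hold with high probability and allow dependent noise.

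**Keywords:** multiple change-point detection, dynamic programming, functional pruning, smoothed analysis.

## 1. Introduction

The segment neighbourhood algorithm computes optimal segmentations with $1$ to $K_{\max}$ change-points in time $O(K_{\max}n^2)$ (Auger and Lawrence, 1989). The pDPA of Rigaill (2015) speeds it up by keeping only those last change-points that are optimal for some value of the last segment's parameter. Rigaill proved two complexity results:

- The pDPA takes time $O(K_{\max}n^2)$. For the quadratic loss, the noiseless sequence $Y_i=i$ does require time quadratic in $n$.
- For $K_{\max}=1$, i.i.d. data and the loss of a uniform distribution, it takes expected time $O(n\log n)$.

He asked for a more general description of the conditions under which pruning is efficient.

Here we answer this question for the quadratic loss and every $K_{\max}$. Let a signal of total variation at most $V$ be observed with Gaussian noise of variance $\sigma^2$. We prove that the pDPA runs in time
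$$
O\big(K_{\max}\,n\log^5 n+n^{4/3}(V/\sigma)^{2/3}\log^6 n\big).
$$
For $V\le n\sigma$ and $K_{\max}\le n/2$, this is optimal in all parameters up to logarithmic factors. Rigaill's two situations correspond to the two ends of this range, $V=0$ and $V=n\sigma$.

The result follows from one inequality, which assumes nothing about the signal. Up to logarithmic factors, the number of candidates stored in an interval is at most the cube root of the scan statistic of that interval. The inequality also applies to FPOP (Maidstone et al., 2017). It shows that, with a BIC-type penalty, no signal observed with noise makes FPOP slow.

**Related works.** For the search for a single change, Romano et al. (2023) related the candidates to the convex hull of the cumulative sums. They deduced that $O(\log n)$ candidates are stored on average when the noise is i.i.d. and the mean changes at most once. Pishchagina et al. (2026) extended this approach to multivariate data.

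For several changes, Killick et al. (2012) proved that PELT has linear expected cost in a model where the number of true changes grows linearly with $n$. Maidstone et al. (2017) showed that functional pruning discards every candidate that PELT discards. Tatti (2013) and Romano et al. (2026) obtained pruning rules for several changes by comparing segment means, and Property 1 below is their observation. The latter paper reports a logarithmic number of candidates as an empirical finding. We know of no published subquadratic bound for the pDPA with $K_{\max}\ge2$ on signals with few changes, or on general signals.

Our point of view is that of smoothed analysis (Spielman and Teng, 2004). Bounding the number of nearly optimal solutions, and counting tuples of solutions to obtain tail bounds, are established ideas in that field (Beier and Vöcking, 2006; Röglin and Teng, 2009). The exponent $1/3$ is familiar from the vertices of a single convex minorant (Meyer and Woodroofe, 2000; Groeneboom, 2011). The difficulty here is that, with several changes, the candidates do not lie on a common convex hull.

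**Outline.** Section 2 fixes the framework and Section 3 explains the argument informally. Section 4 gives three deterministic properties of the candidates. Section 5 contains the complexity results. The probabilistic lemmas and the main counting argument are in Appendices A and B.

## 2. Framework

**Data.** We observe $Y=(Y_1,\dots,Y_n)$, with $n\ge2$. We write $(u,v]$ for $\{u+1,\dots,v\}$ and $\bar Y_{u,v}$ for the mean of the data on $(u,v]$. Let $Q_{u,v}(\mu)=\sum_{u<i\le v}(Y_i-\mu)^2$. Then
$$
\begin{aligned}
Q_{u,v}(b)-Q_{u,v}(\mu)&=2(\mu-b)\sum_{u<i\le v}\Big(Y_i-\frac{b+\mu}{2}\Big),\\
Q_{u,v}(\mu)&=Q_{u,v}(\bar Y_{u,v})+(v-u)(\mu-\bar Y_{u,v})^2 .
\end{aligned}\tag{1}
$$

**Segmentations.** Both algorithms work with optimal costs of the form
$$
c_0=0,\qquad c_s=\min_{0\le\rho<s}\Big\{a_\rho+\min_b Q_{\rho,s}(b)\Big\}.
$$

- At level $K\ge1$ of the pDPA, $a_s$ and $c_s$ are the smallest costs of $Y_1,\dots,Y_s$ with at most $K-1$ and at most $K$ segments. We set $a_0=0$. If $K=1$, then $a_s=+\infty$ for $s>0$.
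- For FPOP with a fixed penalty $\beta\ge0$, we have $a_s=c_s+\beta$.

In both cases $a_s$ depends only on $Y_1,\dots,Y_s$, and $c_s\le a_s$. Hence
$$
c_v\le a_\rho+Q_{\rho,v}(b)\qquad\text{for all }\rho\le v\text{ and }b\in\mathbb R. \tag{2}
$$

**Candidates.** At time $t$, the functional cost of a last change-point $\tau\le t$ is
$$
F_\tau(\mu)=c_\tau+Q_{\tau,t}(\mu).
$$
We say that $\tau$ is *alive at $t$*, with *witness* $\mu$, if $F_\tau(\mu)\le F_v(\mu)$ for all $0\le v\le t$. It is then alive at every time between $\tau$ and $t$.

Up to a shift of indices, the pDPA stores at level $K$ the set $\mathcal T^K_t$ of all $\tau\ge K$ alive at $t$. (Indices $v<K$ do not affect this set, since $c_v=c_K=0$.) FPOP stores the set $\mathcal T^\beta_t$ of all $\tau$ alive at $t$.

The minimum of $N$ functional costs can be described with at most $2N-1$ intervals (Rigaill, 2015, Appendix A). With these intervals kept in a sorted list, a step takes time proportional to the number of candidates. The running times of the two algorithms are therefore proportional to
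$$
\sum_{K=1}^{K_{\max}}\sum_{t=K}^{n-1}|\mathcal T^K_t|\qquad\text{and}\qquad\sum_{t=0}^{n-1}|\mathcal T_t^\beta|. \tag{3}
$$

**Statistical model.** We call a random vector *$\sigma$-smooth* if it has a positive density $p$ such that
$$
y\mapsto\log p(y)+\frac{\|y\|^2}{2\sigma^2}\quad\text{is convex.}
$$
Adding a deterministic signal preserves this property. Here are three examples.

1. A Gaussian vector whose covariance matrix has all eigenvalues at least $\sigma^2$.
2. Any random vector plus independent $\mathcal N(0,\sigma^2I)$ noise, because mixtures of log-convex functions are log-convex.
3. Independent coordinates with densities satisfying $(\log p_i)''\ge-\sigma^{-2}$. For a suitable $\sigma$, this includes logistic, Student and Cauchy noise.

## 3. Why noise helps pruning

This section is informal and is not used in the proofs.

Cut the time axis into blocks, and group the candidates so that those in one group have almost the same witness and almost the same cost there. Noise then has two effects.

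First, a group meets few blocks. Each block brings fresh noise. If the best cost in a block can come close to a given value, it has a comparable chance of falling clearly below it. A long sequence of near ties is therefore unlikely.

Second, a group has few members in each block. Given any subset of the candidates that are optimal within the block, a small translation of the data keeps that subset and eliminates the others. Different subsets lead to disjoint events, so there cannot be many subsets.

Long blocks strengthen the first effect and short blocks strengthen the second. Balancing the two gives the exponent $1/3$.

## 4. Key quantities and properties of the candidates

We use two kinds of quantities.

1. The *scan statistic* of an interval $I$ is
$$
\Gamma(I)=\min_{m\in\mathbb R}\ \max_{\emptyset\ne(u,v]\subseteq I}\ (v-u)(\bar Y_{u,v}-m)^2,\qquad\Gamma(\emptyset)=0 .
$$
It is nondecreasing in $I$ for inclusion.

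2. Let $\tau\ge1$ be alive at $t$. Fix a witness $\mu_\tau$. Fix also $\rho_\tau<\tau$ such that $c_\tau=a_{\rho_\tau}+Q_{\rho_\tau,\tau}(b_\tau)$, where $b_\tau=\bar Y_{\rho_\tau,\tau}$. The *midpoint* and the *strength* of the last jump are
$$
\theta_\tau=\frac{b_\tau+\mu_\tau}{2},\qquad E_\tau=|\mu_\tau-b_\tau|\sqrt{\tau-\rho_\tau}.
$$

We state three properties and then prove them. In each, $\tau$ is alive at $t$.

**Property 1.** *If $\tau\ge1$ and $\mu_\tau>b_\tau$, then $\tau$ minimises $v\mapsto\sum_{i\le v}(Y_i-\theta_\tau)$ over $\rho_\tau\le v\le t$.*

**Property 2.** *If $\tau\ge1$, then for $\tau\le u\le v\le t$,*
$$
\Big|\sum_{\rho_\tau<i\le v}(Y_i-\mu_\tau)\Big|\le E_\tau\sqrt{v-\rho_\tau},\qquad
\Big|\sum_{u<i\le v}(Y_i-\mu_\tau)\Big|\le 2E_\tau\sqrt{t-\rho_\tau}.
$$

**Property 3.** *For FPOP, $\Gamma((\tau,t])\le2\beta$. At level $K\ge3$ of the pDPA, if $Y_1,\dots,Y_\tau$ has a segmentation with $K-2$ segments and cost at most $c_\tau+B$, then $\Gamma((\tau,t])\le B$.*

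In the proofs we drop the index $\tau$ from $\mu,\rho,b,\theta$ and $E$. Being alive gives
$$
c_\tau+Q_{\tau,v}(\mu)\le c_v\qquad(\tau\le v\le t). \tag{4}
$$

**Proof of Property 1.** By (2) and (1), for $\rho\le v\le t$,
$$
F_\tau(\mu)\le F_v(\mu)\le a_\rho+Q_{\rho,t}(\mu)+2(\mu-b)\sum_{\rho<i\le v}(Y_i-\theta).
$$
Both inequalities are equalities at $v=\tau$. ∎

**Proof of Property 2.** By (1), the left side of (4) equals $a_\rho+Q_{\rho,v}(\mu)-E^2$. By (2), the right side is at most
$$
a_\rho+Q_{\rho,v}(\bar Y_{\rho,v})=a_\rho+Q_{\rho,v}(\mu)-(v-\rho)(\bar Y_{\rho,v}-\mu)^2 .
$$
This proves the first inequality. The second follows by applying the first at $u$ and at $v$. ∎

**Proof of Property 3.** For FPOP put $B=2\beta$. Let $\tau\le u<v\le t$. Append the segments $(\tau,u]$, if it is nonempty, and $(u,v]$ to the given segmentation of $(0,\tau]$, or to the optimal one for FPOP. This gives
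$$
c_v\le c_\tau+B+Q_{\tau,u}(\mu)+Q_{u,v}(\bar Y_{u,v}).
$$
With (4) and (1), we get $(v-u)(\bar Y_{u,v}-\mu)^2\le B$. ∎

## 5. Complexity of functional pruning

### 5.1 A bound for every signal

**Theorem 4.** *For every $A\ge1$ there is a constant $C$ such that, if $Y$ is $\sigma$-smooth, the following holds with probability at least $1-n^{-A}$. For all $K\le t\le n$ and all intervals $I\subseteq(0,t]$,*
$$
|\mathcal T^K_t\cap I|\le C\log^5 n\,\Big[1+\Big(\frac{\Gamma(I)}{\sigma^2\log n}\Big)^{1/3}\Big].
$$
*The same statement holds for $\mathcal T_t^\beta$, for each fixed $\beta$. The constant depends only on $A$.*

**Proof.** Dividing $Y$ by $\sigma$ and $\beta$ by $\sigma^2$, we may take $\sigma=1$. Call an interval of length $3\ell$ a *window*. Proposition B.1 in Appendix B bounds, for all windows at once, the number of points in the middle third that are alive at the end of the window. For a window contained in $I$, that bound is at most the one above with $\log^4n$ in place of $\log^5 n$.

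It remains to cover $I=(u,v]$, except for its first and last points, by the middle thirds of $O(\log n)$ windows contained in $I$. For $\ell=1,2,4,\dots$ and $i\in\{0,1\}$, take those of the windows
$$
(u+i\ell,\ u+(i+3)\ell],\qquad (v-(i+3)\ell,\ v-i\ell]
$$
that lie in $I$. We may assume $|I|\ge3$. Let $\ell_*$ be the largest power of two with $3\ell_*\le|I|$.

The middle thirds with $i=0$ cover $(u+1,u+2\ell_*]$ and $(v-2\ell_*,v-1]$. If a gap remains between these, then $4\ell_*<|I|<6\ell_*$, and the two middle thirds with $i=1$ and $\ell=\ell_*$ cover it. ∎

### 5.2 Complexity of the pDPA

Let $Y_i=f_i+\varepsilon_i$, where $f$ is any deterministic signal. We assume that $\varepsilon$ is $\sigma$-smooth and that, for some constant $\kappa$,
$$
\mathbb E\exp\Big(x\sum_{u<i\le v}\varepsilon_i\Big)\le\exp\big(\kappa^2\sigma^2x^2(v-u)/2\big)\qquad(x\in\mathbb R,\ u<v). \tag{5}
$$
This holds for i.i.d. $\mathcal N(0,\sigma^2)$ noise. More generally, it holds for centred Gaussian noise whose covariance has eigenvalues in $[\sigma^2,\kappa^2\sigma^2]$.

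Let $r$ be the number of constant pieces of $f$, let $R=\max f-\min f$, and let $V\ge\sum_i|f_{i+1}-f_i|$.

**Theorem 5.** *For every $A\ge1$ there is $C=C(A,\kappa)$ such that, with probability at least $1-2n^{-A}$, for all $K\le t\le n$,*
$$
|\mathcal T^K_t|\le C\log^5n\cdot\min\Big\{r,\ \ 1+\Big(\frac{nR^2}{K\sigma^2}\Big)^{1/3},\ \ 1+\frac1K\Big(\frac{nV^2}{\sigma^2}\Big)^{1/3}\Big\}.
$$
*With this probability, and also in expectation, the running time of the pDPA satisfies each of the bounds*
$$
\begin{gathered}
O\big(rK_{\max}n\log^5n\big),\\
O\big([K_{\max}n+K_{\max}^{2/3}n^{4/3}(R/\sigma)^{2/3}]\log^5n\big),\\
O\big(K_{\max}n\log^5n+n^{4/3}(V/\sigma)^{2/3}\log^6n\big).
\end{gathered}
$$

**Proof.** By (5) and a union bound, with probability at least $1-n^{-A}$,
$$
\Big|\sum_{u<i\le v}\varepsilon_i\Big|\le\omega\sqrt{v-u}\quad\text{for all }u<v,\qquad\text{where }\omega=C'\sigma\sqrt{\log n}\ge\sigma. \tag{6}
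$$
We work on this event and on that of Theorem 4. On a constant piece $I$ of $f$ we have $\Gamma(I)\le\omega^2$. Summing over the pieces gives the first term of the minimum.

For the other two terms, let $\tau$ be the smallest element of $\mathcal T_t^K$. By Theorem 4, it suffices to show that
$$
\Gamma((\tau,t])=O\Big(\frac nK\min\{R,V/K\}^2+\omega^2\Big). \tag{7}
$$
For $K\le2$ this follows from $\Gamma((0,n])\le2nR^2+2\omega^2$ and $R\le V$.

Let $K\ge3$. Splitting a segment does not increase the cost, and $\tau\ge K$. So $c_\tau$ is attained with exactly $K$ nonempty segments. Form $\lfloor K/3\rfloor\ge K/5$ disjoint triples of consecutive segments. Their lengths sum to at most $n$, and the variations of $f$ on them sum to at most $V$. By averaging, some triple has length at most $10n/K$ and variation at most $10V/K$.

Merge this triple into one segment, and fit it by one of the values that $f$ takes there. By (1) and (6), the cost increases by at most
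$$
\frac{20n}{K}\min\{R,10V/K\}^2+6\omega^2 .
$$
Property 3 now gives (7).

The running times follow from (3). The exceptional event contributes $O(K_{\max}n^{2-A})$ to the expectation. ∎

Theorem 4 also covers oscillating signals. If the partial sums of $f$ are $O(\sigma)$, as for a fixed sine wave, then $\Gamma((0,n])=O(\sigma^2\log n)$ on the event (6). The running time is then $O(K_{\max}n\log^5n)$.

### 5.3 A matching lower bound

**Proposition 6.** *Let $0\le V\le n\sigma$ and $1\le K_{\max}\le n/2$. Take $f_i=V(i-\frac12)/n$ and i.i.d. $\mathcal N(0,\sigma^2)$ noise. The expected running time of the pDPA is*
$$
\Omega\big(K_{\max}n+n^{4/3}(V/\sigma)^{2/3}\log^{-1/3}n\big).
$$

**Proof.** The sets in (3) are nonempty, which gives the first term. For the second we work on the event (6) with $A=1$. We may assume $V\sqrt n\ge30\omega$, since otherwise the second term is $O(n)$.

Put $\alpha=V/n$ and $N_\tau=\sum_{i\le\tau}\varepsilon_i$. Fix $t\ge n/2$ and an integer $k\in[t/3,t]$, and let $\mu=3\alpha k/2$. At level $K=1$ we have $F_0(\mu)=Q_{0,t}(\mu)$ and, for $\tau\ge1$,
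$$
F_\tau(\mu)=Q_{0,t}(\mu)-g(\tau)^2,\qquad g(\tau)=g_0(\tau)-\frac{N_\tau}{\sqrt\tau},\qquad g_0(\tau)=\frac\alpha2\sqrt\tau\,(3k-\tau).
$$
Let $\tau$ maximise $|g|$ on $\{1,\dots,t\}$, so that $\tau\in\mathcal T_t^1$. On this set $g_0\ge0$, and hence $g\ge-\omega$. Also $g(k)\ge\alpha(n/6)^{3/2}-\omega>\omega$. It follows that $g(\tau)\ge g(k)$. On the other hand,
$$
g_0(k)-g_0(\tau)=\frac\alpha2(\sqrt\tau-\sqrt k)^2(\sqrt\tau+2\sqrt k)\ge\frac{\alpha(\tau-k)^2}{4\sqrt n},
$$
$$
\Big|\frac{N_\tau}{\sqrt\tau}-\frac{N_k}{\sqrt k}\Big|\le\frac{|N_\tau-N_k|+\omega|\sqrt k-\sqrt\tau|}{\sqrt k}\le5\omega\sqrt{\frac{|\tau-k|}{n}} .
$$
Therefore $|\tau-k|\le(20\omega/\alpha)^{2/3}$, and this bound is at least $1$.

There are at least $n/3$ choices of $k$. So $|\mathcal T_t^1|=\Omega(n(\alpha/\omega)^{2/3})$ for every $t\ge n/2$. Summing over $t$ completes the proof. ∎

For this signal $\Gamma((0,n])\le2nV^2+2\omega^2$ on the event (6). The exponent $1/3$ in Theorem 4 is thus optimal as well.

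### 5.4 Complexity of FPOP

**Corollary 7.** *Let $Y$ be any $\sigma$-smooth vector. With probability at least $1-n^{-A}$, and also in expectation, FPOP runs in time*
$$
O\Big(n\log^5n\,\Big[1+\Big(\frac{\beta}{\sigma^2\log n}\Big)^{1/3}\Big]\Big).
$$
*For $\beta=O(\sigma^2\log n)$ this is $O(n\log^5n)$, with no condition on the signal or on the moments of the noise.*

**Proof.** Let $\tau$ be the smallest element of $\mathcal T_t^\beta$. Apply Theorem 4 to $I=(\tau,t]$, bound $\Gamma(I)$ by Property 3, and sum over $t$. The exceptional event contributes $O(n^{2-A})$ to the expectation. ∎

## 6. Conclusion

For the quadratic loss and noisy data, the number of candidates kept by functional pruning is controlled by the cube root of a scan statistic. This determines the complexity of the pDPA over signals of bounded variation, up to logarithmic factors. It also shows that FPOP with a BIC-type penalty is quasi-linear for every signal.

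**Future work.** We have not optimised the logarithmic factors. For pure noise we obtain $O(\log^5n)$ candidates at every level, whereas $O(\log n)$ is known on average at level one. Our proofs do not cover other losses or discrete noise.

## References

Auger, I. E. and Lawrence, C. E. (1989). Algorithms for the optimal identification of segment neighborhoods. *Bull. Math. Biol.* 51.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. arXiv:1011.0028.

Killick, R., Fearnhead, P. and Eckley, I. A. (2012). Optimal detection of changepoints with a linear computational cost. *J. Amer. Statist. Assoc.* 107.

Maidstone, R., Hocking, T., Rigaill, G. and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. *Stat. Comput.* 27.

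Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

Pishchagina, L., Romano, G., Fearnhead, P., Runge, V. and Rigaill, G. (2026). Online multivariate changepoint detection: leveraging links with computational geometry. arXiv:2311.01174.

Rigaill, G. (2015). A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *J. Soc. Fr. Stat.* 156. arXiv:1004.0887.

Röglin, H. and Teng, S.-H. (2009). Smoothed analysis of multiobjective optimization. *Proc. FOCS.*

Romano, G., Eckley, I., Fearnhead, P. and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. *J. Mach. Learn. Res.* 24.

Romano, G., Liehrmann, A., Fearnhead, P. and Rigaill, G. (2026). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

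Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51.

Tatti, N. (2013). Fast sequence segmentation using log-linear models. *Data Min. Knowl. Discov.* 27. arXiv:1902.03285.

## Appendix A. Probabilistic lemmas

In both appendices $Y$ is $1$-smooth and $L\ge2\log n$ is an integer.

### A.1 Translations

**Lemma A.1.**

*(a) Given $Y_1,\dots,Y_u$, the vector $(Y_{u+1},\dots,Y_v)$ is $1$-smooth.*

*(b) Let $Z$ be $1$-smooth with density $p$, and let $\xi=\nabla\log p$, which exists almost everywhere. For $h\ne0$, $x>0$ and any Borel set $\mathcal B$,*
$$
\mathbb P(\langle\xi(Z),h\rangle<-x)\le e^{-x^2/(2\|h\|^2)},
$$
$$
\mathbb P(Z\in\mathcal B,\ \langle\xi(Z),h\rangle\ge-x)\le e^{x+\|h\|^2/2}\,\mathbb P(Z\in\mathcal B+h).
$$

*(c) A $1$-smooth density on $\mathbb R$ is at most $(2\pi)^{-1/2}$.*

**Proof.** By Hölder's inequality, an integral of log-convex functions is log-convex. If it is finite almost everywhere, convexity makes it finite everywhere. So marginals of a $1$-smooth vector are $1$-smooth. Fixing coordinates also preserves convexity. This proves (a).

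Convexity gives
$$
p(z+h)\ge p(z)\exp\big(\langle\xi(z),h\rangle-\|h\|^2/2\big).
$$
Integrating over $z$ gives $\mathbb Ee^{\langle\xi(Z),h\rangle}\le e^{\|h\|^2/2}$ for all $h$. Chernoff's bound then yields the first inequality in (b). Integrating over $\{z\in\mathcal B:\langle\xi(z),h\rangle\ge-x\}$ yields the second. Integrating over $h$ yields (c). ∎

### A.2 Few blocks are nearly optimal

**Lemma A.2.** *Let $0\le v_0<\dots<v_k\le n$, and let $X_j$ be a real Borel function of $Y_1,\dots,Y_{v_j}$. Let $\chi>0$. Suppose that for each $j\ge1$ there is a unit vector $w_j$, supported in $(v_{j-1},v_j]$, such that*
$$
X_j(y+xw_j)\le X_j(y)-\chi x\qquad\text{for all }y\text{ and all }x\ge0.
$$
*Put $\zeta=\chi/(3\sqrt L)$. The probability that both of the following hold is at most $3(5/6)^L$:*

- *$X_j\ge X_0-\zeta$ for all $j$;*
- *$X_j\le X_0+\zeta$ for at least $L$ indices $j\ge1$.*

**Proof.** Condition on $Y_1,\dots,Y_{v_{j-1}}$. Let $P_j$ and $P_j'$ be the conditional probabilities of $\{|X_j-X_0|\le\zeta\}$ and $\{X_j<X_0-\zeta\}$. Translation by $h=w_j/\sqrt L$ lowers $X_j$ by at least $3\zeta$, so it maps the first event into the second. Lemma A.1 with $x=1$ gives
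$$
P_j\le5P_j'+e^{-L/2}.
$$

Let $M_j$ equal $6/5$ on the first event, $0$ on the second, and $1$ otherwise. Its conditional expectation is $1+P_j/5-P_j'\le1+1/n$. Hence $\mathbb E\prod_{j=1}^kM_j\le3$. On the event in the statement the product is at least $(6/5)^L$, and Markov's inequality concludes. ∎

### A.3 Few points of a block are optimal

Fix integers $s\ge0$ and $d\ge1$ with $s+2d-1\le n$, and let $B=\{s+d,\dots,s+2d-1\}$. Take:

- real numbers $\lambda$ and $0<\delta\le\Delta$;
- a nonempty compact set $U\subseteq[\lambda-4\Delta,\lambda-\Delta]$;
- a continuous function $q:U\to\mathbb R$.

These may depend on $Y_1,\dots,Y_s$. For $v\in B$ define
$$
\begin{aligned}
\phi_v(\mu)&=\min_{b\in U}\{q(b)+Q_{s,v}(b)\}-Q_{0,v}(\mu)\\
&=\min_{b\in U}\Big\{q(b)+2(\mu-b)\sum_{s<i\le v}\Big(Y_i-\frac{b+\mu}2\Big)\Big\}-Q_{0,s}(\mu).
\end{aligned}\tag{8}
$$
Let $\mathcal W(Y)$ be the set of $v\in B$ that minimise $\phi_v(\mu)$ over $B$ for some $\mu\in[\lambda,\lambda+\delta]$.

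**Lemma A.3.** *If $d=1$ or $\delta\le1/(8\sqrt d)$, then $\mathbb P(|\mathcal W(Y)|\ge30L)\le3e^{-L}$.*

**Proof.** The case $d=1$ is trivial. Otherwise condition on $Y_1,\dots,Y_s$, and put $\eta=(2d)^{-1/2}$, so that $\eta>5\delta$. For a nonempty set $S\subseteq B$ define
$$
H(v)=\eta\operatorname{dist}(v,S\cup\{s\}),\qquad (h_S)_i=H(i)-H(i-1)\quad(s<i\le s+2d-1),
$$
and let the other coordinates of $h_S$ vanish. Then $\|h_S\|\le1$. For $v\in B$ we have $\sum_{s<i\le v}(h_S)_i=H(v)=\eta\operatorname{dist}(v,S)$. We claim that
$$
S\subseteq\mathcal W(y)\quad\Longrightarrow\quad\mathcal W(y+h_S)=S. \tag{9}
$$

Write $\phi$ and $\tilde\phi$ for the functions (8) at $y$ and at $y+h_S$. For $\mu\ge\lambda$ and $b\in U$ we have $\mu-b\ge\Delta$. So
$$
\tilde\phi_v(\mu)\ge\phi_v(\mu)+2\Delta H(v),\qquad\text{and}\qquad\tilde\phi_v=\phi_v\ \text{ for }v\in S.
$$
This shows that $S\subseteq\mathcal W(y+h_S)$.

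Suppose that some $v'\notin S$ minimises $\tilde\phi(\mu')$, with $\mu'\in[\lambda,\lambda+\delta]$. Let $v\in S$ be nearest to $v'$, and choose $\mu\in[\lambda,\lambda+\delta]$ such that $v$ minimises $\phi(\mu)$. Let $b$ and $b'$ attain the corresponding minima in (8), and put $\theta=(b+\mu)/2$ and $\theta'=(b'+\mu')/2$. By (8), $v$ minimises the partial sums of $y_i-\theta$ over $B$. Likewise, $v'$ minimises those of $y_i+(h_S)_i-\theta'$.

Let $\bar y$ be the mean of $y$ on $(\min(v,v'),\max(v,v')]$.

- If $v<v'$, then $\bar y\ge\theta$ and $\bar y+\eta\le\theta'$.
- If $v'<v$, then $\bar y\le\theta$ and $\bar y-\eta\ge\theta'$.

In both cases $\bar y$ lies between $\theta$ and $\theta'$, and hence in $[\lambda-4\Delta,\lambda+\Delta]$. Thus $|\bar y-(\mu+\mu')/2|\le5\Delta$. By (1) and the first line of (8), the difference $\phi_{v'}-\phi_v$ changes by at most $10\Delta\delta|v-v'|$ between $\mu$ and $\mu'$. It is nonnegative at $\mu$, so
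$$
\tilde\phi_{v'}(\mu')-\tilde\phi_v(\mu')\ge(2\Delta\eta-10\Delta\delta)|v-v'|>0 .
$$
This contradiction proves (9).

Let $\xi$ be the gradient of the conditional log-density of $(Y_{s+1},\dots,Y_{s+2d-1})$. Let $\Omega_0$ be the event that $\langle\xi,h_S\rangle\ge-2L$ for all $S\subseteq B$ of size $L$. Lemma A.1 gives $\mathbb P(\Omega_0^c)\le n^Le^{-2L^2}\le e^{-L^2}$. By (9) and the same lemma,
$$
\mathbb E\Big[\binom{|\mathcal W|}{L}\mathbf 1_{\Omega_0}\Big]=\sum_{|S|=L}\mathbb P(S\subseteq\mathcal W,\ \Omega_0)\le e^{2L+1/2}\sum_{|S|=L}\mathbb P(\mathcal W=S)\le e^{2L+1/2}.
$$
If $|\mathcal W|\ge30L$, the binomial coefficient is at least $30^L\ge e^{3L}$. Hence $\mathbb P(|\mathcal W|\ge30L)\le e^{-L^2}+e^{1/2-L}\le3e^{-L}$. ∎

## Appendix B. Bound on the number of candidates in a window

**Proposition B.1.** *For every $A\ge1$ there is $C$ such that the following holds with probability at least $1-n^{-A}$, for all levels of the pDPA at once, or for FPOP with a fixed penalty. For every window $I=(t_0,t]\subseteq(0,n]$ with $t=t_0+3\ell$, the number of $\tau\in(t_0+\ell,t_0+2\ell]$ alive at $t$ is at most*
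$$
C\log^4n\,\big[1+(\Gamma(I)/\log n)^{1/3}\big].
$$

**Proof.** We choose $L=\Theta(\log n)$ in Step 5. Until then we assume that

- (a) $|Y_{i+1}-Y_i|\ge n^{-A-2}$ for all $i$;
- (b) the exceptional event does not occur in any of our uses of Lemmas A.2 and A.3.

Step 5 justifies these assumptions, including the fact that the parameters of the lemmas are selected after seeing the data.

Put $G=\Gamma(I)^{1/2}$, and choose $m$ such that
$$
|\bar Y_{u,v}-m|\le G/\sqrt{v-u}\qquad\text{for all nonempty }(u,v]\subseteq I. \tag{10}
$$
We may assume $\ell\ge2$ and $G\le n^{3/2}$, since the bound is otherwise trivial. In this proof, a *candidate* is a point of the middle third of $I$ that is alive at $t$.

For a candidate $\tau$, Property 2 gives $|Y_t-Y_{t-1}|\le4E_\tau\sqrt n$. By (a),
$$
E_\tau\ge n^{-A-3}/4. \tag{11}
$$
In particular $\mu_\tau\ne b_\tau$. We count the candidates with $\mu_\tau>b_\tau$. The others are counted by applying the same argument to $-Y$. We call a candidate *long* if $\tau-\rho_\tau>\ell$, and *short* otherwise.

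For $1\le d\le\ell$, the *blocks of length $d$* are those of the sets
$$
B_j=\{s_j+d,\dots,s_j+2d-1\},\qquad s_j=t_0+\ell+1+(j-1)d,\qquad j\ge0,
$$
that meet the middle third. They cover it, they lie in $I$, and $s_j\ge t_0+1$.

**Step 1: long candidates.** For a long candidate, Property 1 gives $\bar Y_{\tau-\ell,\tau}\le\theta_\tau\le\bar Y_{\tau,\tau+\ell}$. Hence $|\theta_\tau-m|\le G/\sqrt\ell$. For two long candidates $\tau<\tau'$, it gives $\theta_\tau\le\bar Y_{\tau,\tau'}\le\theta_{\tau'}$.

Put $M=(1+G)^{2/3}$. If $\ell\le M$, there are at most $M$ candidates. Otherwise take $d=\lceil\ell/M\rceil\le2\ell/M$ and $\delta=1/(8\sqrt d)$. Cut the real line into cells $[\theta_0,\theta_0+\delta/2)$, with $\theta_0\in(\delta/2)\mathbb Z$.

There are $O(M)$ blocks, and the midpoints meet $O(1+G\sqrt{d/\ell})=O(M)$ cells. Since $\theta_\tau$ is nondecreasing in $\tau$, the long candidates occupy $O(M)$ pairs (block, cell).

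For such a pair, use Lemma A.3 with $q=0$, $\Delta=1$, $\lambda=\theta_0+\frac12$ and $U=\{\theta_0-\frac12\}$. A candidate $\tau$ of this pair belongs to $\mathcal W$: take $\mu=2\theta_\tau-\theta_0+\frac12$ in (8) and apply Property 1. So there are $O(L(1+G)^{2/3})$ long candidates.

**Step 2: classes of short candidates.** For a short candidate, $(\rho_\tau,t]\subseteq I$ and $\tau-\rho_\tau\le(t-\rho_\tau)/2$. Property 2 and (10) give $\sqrt{t-\rho_\tau}\,|\mu_\tau-m|\le E_\tau+G$. Hence
$$
E_\tau\le\sqrt{\tau-\rho_\tau}\,\big(|b_\tau-m|+|\mu_\tau-m|\big)\le G+(E_\tau+G)/\sqrt2,
$$
and therefore
$$
E_\tau\le6G,\qquad|\mu_\tau-m|\le7G. \tag{12}
$$

The *class* of $\tau$ is the pair $(D,\Delta)$ of integer powers of two such that
$$
D\le\tau-\rho_\tau<2D,\qquad2\Delta\le\mu_\tau-b_\tau<4\Delta .
$$
Put $E=\Delta\sqrt D$, so that $2E\le E_\tau\le6E$. By (11) and (12), a nonempty class satisfies
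$$
1\le D\le\ell,\qquad n^{-A-3}/24\le E\le3G. \tag{13}
$$

Fix such a class. With $E_+=\max(1,E)$, define
$$
d=\Big\lceil\tfrac12DE_+^{-2/3}\Big\rceil,\qquad J=\Big\lceil200\big(1+L^{1/4}E^{1/2}E_+^{1/6}\big)\Big\rceil,\qquad\delta=\frac{21E}{J\sqrt\ell}.
$$
These parameters satisfy
$$
2d-1\le D,\qquad\delta\le\Delta,\qquad\Big(d=1\ \text{ or }\ \delta\le\frac1{8\sqrt d}\Big),\qquad10\ell\delta^2\le\frac{2\Delta\sqrt d}{3\sqrt L}. \tag{14}
$$
The first two follow from $E_+\ge1$, $D\le\ell$ and $J\ge21$. For the third, if $d\ge2$ then $d\le DE_+^{-2/3}$, so $\delta\sqrt d\le21EE_+^{-1/3}/J\le21/200$. In the fourth, the left side is $4410E^2/J^2\le0.12\,EE_+^{-1/3}/\sqrt L$, and the right side is at least $0.47\,EE_+^{-1/3}/\sqrt L$.

We now show that the class has $O(JL^2)$ members.

**Step 3: a class meets few boxes.** For a member $\tau$ of the class, Property 2 gives
$$
\Big|\sum_{u<i\le v}(Y_i-\mu_\tau)\Big|\le12E\sqrt{3\ell}\le J\ell\delta\qquad(\tau\le u\le v\le t). \tag{15}
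$$
Put $m'=\bar Y_{t-\ell,t}$ and
$$
z_\tau=\sum_{\tau<i\le t}(Y_i-\mu_\tau)+2\ell(\mu_\tau-m').
$$
By (15), $|\mu_\tau-m'|\le J\delta$ and $|z_\tau|\le3J\ell\delta$.

The function $F_\tau(\mu)-2\ell(\mu-m')^2$ is concave, because $t-\tau<2\ell$. Its derivative at $\mu_\tau$ is $-2z_\tau$. Adding the tangent inequalities for two members $\tau,\tau'$ gives
$$
\big[F_{\tau'}(\mu_\tau)-F_\tau(\mu_\tau)\big]+\big[F_\tau(\mu_{\tau'})-F_{\tau'}(\mu_{\tau'})\big]\le2(z_{\tau'}-z_\tau)(\mu_{\tau'}-\mu_\tau). \tag{16}
$$
Both brackets are nonnegative. So the points $(\mu_\tau,z_\tau)$ form a chain for the coordinatewise order.

Partition the plane into boxes $[i\delta,(i+1)\delta)\times[k\ell\delta,(k+1)\ell\delta)$, with $i,k\in\mathbb Z$. The chain lies in $2J+1$ columns and $6J+1$ rows. It therefore meets at most $8J+1$ boxes.

**Step 4: a box contains few members.** Fix a box that the chain meets. Let $[\lambda,\lambda+\delta)$ be its first factor, and put $U=[\lambda-4\Delta,\lambda-\Delta]$. Since $\delta\le\Delta$, every member $\tau$ in the box has $b_\tau\in U$.

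On each block $B_j$ of length $d$, define $\phi_v$ by (8) with $s=s_j$ and
$$
q(b)=\min_{\rho\le s_j}\{a_\rho+Q_{\rho,s_j}(b)\}.
$$
By (2), for every $\mu$,
$$
\phi_v(\mu)\ge F_v(\mu)-Q_{0,t}(\mu),\qquad\text{with equality if $v$ is a member in the box.} \tag{17}
$$
The equality holds because $b_v\in U$, and because $v-s_j\le2d-1\le D$ implies $\rho_v\le s_j$.

By (17), every member in the box belongs to the set $\mathcal W$ of its block. By (14) and Lemma A.3, each block contains fewer than $30L$ of them. It remains to count the blocks that contain one.

Let $\tau_0$ be the smallest member in the box. Round $\mu_{\tau_0}$ down to a multiple $\nu$ of $\delta/J$, so that $\nu\in[\lambda,\lambda+\delta)$. For $v\ge\tau_0$, the difference $F_v-F_{\tau_0}$ is a constant minus $Q_{\tau_0,v}$. By (15), it changes between $\mu_{\tau_0}$ and $\nu$ by at most
$$
2\,\frac\delta J\,J\ell\delta+2\ell\Big(\frac\delta J\Big)^2\le4\ell\delta^2.
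$$
At $\mu_{\tau_0}$ this difference is nonnegative. By (16), it is at most $2\ell\delta^2$ there if $v$ is a member in the box.

Put $X_j=\min_{v\in B_j}\phi_v(\nu)$ and $x_0=F_{\tau_0}(\nu)-Q_{0,t}(\nu)$. Consider only the blocks after the block of $\tau_0$, and call such a block *occupied* if it contains a member in the box. By (17),
$$
X_j\ge x_0-4\ell\delta^2\ \text{ for all these blocks},\qquad X_j\le x_0+6\ell\delta^2\ \text{ for the occupied ones}. \tag{18}
$$

For fixed parameters, $X_j$ depends only on the data up to $s_j+2d-1=s_{j+2}-1$. Let $w_j=-d^{-1/2}\mathbf 1_{(s_j,s_j+d]}$. Since $\nu-b\ge\Delta$ on $U$, the second line of (8) gives
$$
X_j(y+xw_j)\le X_j(y)-2\Delta\sqrt d\,x\qquad(x\ge0).
$$
So Lemma A.2 applies, with $\chi=2\Delta\sqrt d$, to the blocks whose indices have a given parity. By (14), its tolerance $\zeta$ is at least $10\ell\delta^2$.

For each parity, start the sequence at the first occupied block of that parity, if there is one. By (18), no later value falls more than $\zeta$ below the starting value, and no occupied block exceeds it by more than $\zeta$. Hence at most $L$ blocks of each parity are occupied.

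The box thus contains at most $30L(2L+1)$ members, and the class has $O(JL^2)$.

**Step 5: summation and union bound.** By (13), there are $O(L)$ values of $D$. For each of them, $E$ takes $O(L)$ values in a geometric progression bounded by $3G$. The corresponding values of $J$ sum to $O(L+L^{1/4}(1+G)^{2/3})$. Together with Step 1, the number of candidates is
$$
O\big(L^4+L^{13/4}G^{2/3}\big)=O\big(L^4[1+(G^2/L)^{1/3}]\big).
$$

It remains to justify (a) and (b). By Lemma A.1(a) and (c), assumption (a) fails with probability at most $n^{-A-1}\le n^{-A}/2$.

For (b), we list all possible uses of the two lemmas in advance. A use is specified by the following choices.

- The sign of $Y$, the level $K$, the window, the block length and the index of the block or of the starting block.
- In Step 1, the number $\theta_0$. It is a multiple of $1/(16\sqrt d)$. By (10), it lies within $2n^{3/2}+1$ of $Y_{t_0+1}$.
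- In Step 4, the class $(D,\Delta)$ and the numbers $\lambda$ and $\nu$. The class satisfies (13) with $G$ replaced by $n^{3/2}$. Both $\lambda$ and $\nu$ are multiples of $\delta/J\ge(nL)^{-O(1)}$, with $0\le\nu-\lambda<\delta$. By (10), (12) and $\delta\le\Delta\le3G$, they lie within $11n^{3/2}$ of $Y_{t_0+1}$.

Index the grid points by their position relative to $Y_{t_0+1}$. This gives a deterministic list of at most $(nL)^{C_1}$ uses, where $C_1$ depends only on $A$. In each use, the numerical parameters are functions of $Y_{t_0+1}$ alone. Since $s_j\ge t_0+1$, both lemmas apply conditionally on $Y_1,\dots,Y_{t_0+1}$.

Assumption (b) therefore fails with probability at most $3(nL)^{C_1}(5/6)^L$. This is at most $n^{-A}/2$ for $L=\lceil C_2\log n\rceil$, with $C_2=C_2(A)$ large enough. ∎
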